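# Fewer than √n Linear Systems Suffice for Linear Programming and the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semismooth Newton, splitting and interior-point methods spend their effort on weighted least-squares systems. For a general linear program or lasso problem in dimension $n$, the best bound on the number of such systems has been of order $\sqrt n\log(1/\varepsilon)$. We show that the exponent $1/2$ is not optimal. A randomized method with operator-valued weights needs only $\tilde O(n^{0.4995}\log(1/\varepsilon))$ systems, with no assumption on conditioning, degeneracy or sparsity. The result counts systems and does not bound the computation done between them.

## I. Introduction

### A. Background

Many algorithms for sparse recovery and linear programming alternate between a coordinatewise nonlinear operation and a weighted least-squares problem. They differ mainly in their weights. Douglas–Rachford splitting keeps the weights fixed, semismooth Newton methods read them from an active set [2], and interior-point methods derive them from a barrier.

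Simões, Bioucas-Dias and Almeida [1] proposed to treat the weight of a fixed-point iteration as an arbitrary positive-definite operator. They observed that Newton weights greatly reduce the work on a sparse inverse problem, and asked which problems can benefit from such weights. We consider the worst-case form of this question: how few linear systems suffice when the weights may be chosen freely?

Interior-point methods use $O(\sqrt n\log(1/\varepsilon))$ systems for linear [3] and convex quadratic [4] programs. Lee and Sidford [5] replaced $n$ with the rank of the constraints, up to logarithms, which leaves the exponent unchanged when the rank is $n/2$. Smaller exponents are known for special problems, including unit-capacity flows [6], $\ell_p$ regression [7] and quadratic programs with M-matrices [8]. Other work gives instance-dependent bounds [9] or lowers the arithmetic cost [10], [11]. For the related problem of solving a linear system by matrix–vector products, the classical rate is optimal even among randomized methods [12], [13]. We know of no earlier bound $n^{1/2-c}$ on the number of systems for general linear programs.

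### B. Contributions

We prove such a bound, with $c=1/2000$, for linear programs, convex quadratic programs in factored form, and the lasso.

The proof uses a sparsity that every instance has. Along a suitable proximal path, a step consists of a sparse vector, a small vector, and a vector supported on the coordinates that are already large. Random probes describe the constraints on sparse vectors, but the large coordinates keep changing, and probing again after each change would cancel the gain. We show that one set of probes remains valid along the whole path, up to a low-rank error. Monotonicity then makes this error harmless, provided that the weight is a suitable non-diagonal operator.

Several tools come from earlier work. Sketching appears in [14], and its use for locating large coordinates in [10]. Our entropy argument adapts correlation rounding [15]. The passage from Bayesian to worst-case guarantees is used in the same way in [16]. We also use randomly shifted rounding [17] and Bregman proximal steps [18].

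### C. Notation and outline

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ for the Frobenius and trace norms. The vector $x_F$ agrees with $x$ on $F$ and vanishes elsewhere; for matrices, the subscript selects rows. The coordinate vectors are $\mathbf e_i$, and $\tilde O$ hides powers of $\log n$. For positive-semidefinite matrices [19],

$$\operatorname{fid}(\Sigma_1,\Sigma_2):=\|\Sigma_1^{1/2}\Sigma_2^{1/2}\|_{\rm tr}=\tfrac12\inf_{D\succ0}\left(\operatorname{tr}D\Sigma_1+\operatorname{tr}D^{-1}\Sigma_2\right).\tag{1}$$

We also define

$$\operatorname{fid}_r(\Sigma_1,\Sigma_2):=\inf_{\operatorname{rank}N\le r}\|\Sigma_1^{1/2}(\mathrm{Id}-N)\Sigma_2^{1/2}\|_{\rm tr}.$$

By (1), both functions are jointly concave and upper semicontinuous.

Section II describes the model, Section III states the results, Section IV applies them to the lasso, and Section V concludes. The proofs are in the appendices.

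## II. Newton-type methods and linear-system queries

**Definition 1 (Queries).** Let $L\subset\mathbb R^n$ be an unknown subspace. A *query* is a pair $(D,v)$ with $D\succ0$. Its answer is

$$\operatorname*{arg\,min}_{x\in L}\ \langle x-v,D(x-v)\rangle .$$

A method learns about $L$ only through queries. All other computation is free.

If $L=\ker A$, a query is one linear system with matrix $AD^{-1}A^\top$. Interior-point and Douglas–Rachford steps are queries with diagonal $D$, and active-set steps are limits of such queries. Since $n$ queries determine $L$, we may assume that $n$ is large.

Let $P$ be the orthogonal projector onto $L$, and put $Q=\mathrm{Id}-P$ and $W=P-Q$. Let $S:\mathbb R^n\to\mathbb R^n$ be a known nonexpansive operator that acts coordinatewise. To a point $z$ we associate $x=(z+Sz)/2$ and $y=(z-Sz)/2$. Then $z=WSz$ if and only if $x\in L$ and $y\in L^\perp$. For $S=2\operatorname{prox}_g-\mathrm{Id}$, this is the optimality condition for minimizing a separable convex function $g$ over $L$ [20].

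We measure accuracy by the *gap*

$$\Delta(z,z'):=\langle x-x',y-y'\rangle=\tfrac14\left(\|z-z'\|^2-\|Sz-Sz'\|^2\right).\tag{2}$$

Both $x_i$ and $y_i$ are nondecreasing in $z_i$. Hence each summand of the gap is nonnegative, and it is nondecreasing as $z_i$ moves away from $z_i'$. If $\bar z$ is a coordinatewise median of $z^1,\dots,z^N$ and $|\mathcal A|>N/2$, it follows that

$$\Delta(\bar z,z')\le\frac1{|\mathcal A|-N/2}\sum_{l\in\mathcal A}\Delta(z^l,z').\tag{3}$$

## III. An operator-weighted method below the square-root bound

### A. Fixed points of separable operators

**Theorem 1.** *Suppose that $WS$ has a fixed point $z^*$ with $\|z^*-z^0\|_1\le8\sqrt n$, where $z^0$ is known. There is a randomized method that makes $\tilde O(n^{0.4995})$ queries and, with probability at least $1-n^{-3}$, returns $z$ with $\Delta(z,z^*)\le1$.*

We use the following parameters, ignoring integer rounding:

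$$\sigma=n^{1/2000},\quad\tau=\sigma^{580},\quad s=\sigma^{600},\quad f=\sigma^{1018},\quad\delta=\sigma^{-15},\quad\alpha=\sigma^{-18},\quad r=4f/\delta^4 .$$

Thus $\sqrt n=\sigma^{1000}$, and the query budget is $\tilde O(\sqrt n/\sigma)$.

Let $G\subset F$ be index sets with $|F|\le f$, and suppose that $W\mathbf e_i$ is known for $i\in G$. Let $U_0$ be the span of these $\mathbf e_i$ and $W\mathbf e_i$, and let $\Pi$ be the projector onto $U_0^\perp$. We call a subspace $L'$ *compatible* if its reflection agrees with $W$ on $U_0$. In that case $Q_1'=\Pi Q'$ and $Q_2'=\Pi P'$ are orthogonal projectors with sum $\Pi$.

For a compact family $\mathcal L$ of compatible subspaces and $\iota\in\{1,2\}$, let $\mathcal V_\iota(\mathcal L)$ be the set of $s$-sparse vectors $v$, $\|v\|\le1$, such that

$$\|Q'_\iota(v+q)\|\le\delta\quad\text{for some }L'\in\mathcal L\text{ and some }q=q_F\text{ with }\|q\|\le1 .$$

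Put $\mathcal C_\iota(\mathcal L)=\operatorname{conv}\{vv^\top:v\in\mathcal V_\iota(\mathcal L)\}$.

**Proposition 1 (Reusable probes).** *Query $W$ on $2\sigma^{991}$ independent random sign vectors, and let $G,F$ be independent of these vectors. Without further queries, one can determine a compact family $\mathcal L$ of compatible subspaces such that, with probability at least $1-n^{-10}$, we have $L\in\mathcal L$ and*

$$\operatorname{fid}_r(\Sigma_1,\Sigma_2)<10\delta\qquad\text{for all }\Sigma_1\in\mathcal C_1(\mathcal L),\ \Sigma_2\in\mathcal C_2(\mathcal L).\tag{4}$$

**Proposition 2 (Local solver).** *Suppose that $\Delta(z,z'')\to\infty$ as $\|z\|\to\infty$, for every $z''$. Let a point $z'$, a vector $\omega\ge0$ and a number $J\in[1,n]$ be known. Put $h_i=1$ on $F$ and $h_i=\alpha$ elsewhere. Suppose that a fixed point $z^*=z'+e$ of $WS$ satisfies*

$$\|e\|_\infty\le n,\qquad\|\omega\|_1\le J,\qquad\sum_{i\notin G}\frac{e_i^2}{h_i+\omega_i+|e_i|}\le J.\tag{5}$$

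*Then a point $z$ with $\Delta(z,z^*)\le4$ can be found, with probability at least $1-n^{-10}$, using*

1. *$\tilde O(J)$ queries in general;*
2. *$\tilde O(J/\sigma^2)$ queries if $J=1024\sigma\tau$ and a family $\mathcal L\ni L$ satisfying (4) is known.*

Algorithm 1 combines the two propositions. To lighten the notation, we take $z^0=0$; in general, magnitudes are measured from $z^0$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\operatorname{sgn}(t)\log(1+\tau|t|)$, and put $\Theta=8\sqrt n\log(1+8\tau\sqrt n)$.

> **Algorithm 1.** Proximal method with reusable probes.
>
> Query the probes of Proposition 1 and set $G_0=F_0=\emptyset$.
>
> For $k=0,\dots,N-1$, where $N=\lceil4\Theta/\tau\rceil$:
>
> 1. Put $\phi_k(z)=\sum_{i\notin G_k}\varphi(z_i)+\frac12\sum_{i\in G_k}\varphi(z_i)$ and $\chi_k(z)=z+\left(\nabla\phi_k(z)-\nabla\phi_k(z^k)\right)/\tau$.
> 2. Use Proposition 2, as described in Appendix C, to approximate within $n^{-10}$ the solution $z^{k+}$ of $\chi_k(z)=WSz$.
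> 3. Obtain $z^{k+1}$ by rounding to a grid of mesh $n^{-4}$, shifted by a fresh uniformly random multiple of $n^{-12}$.
> 4. Put $G_{k+1}=G_k\cup\{i:|z_i^{k+1}|>\sigma\}$ and $F_{k+1}=G_{k+1}\cup\{i:|z_i^{k+1}|>\alpha\sigma\}$. Query $W\mathbf e_i$ for the new elements of $G_{k+1}$.
>
> Return the coordinatewise median of $z^1,\dots,z^N$.

### B. Primal–dual optimization

**Problem 1.** Given $c,d\in\mathbb R^n$ and an index set $I$,

$$\text{minimize }\ \psi(x)=\langle c,x\rangle+\tfrac12\|x_{I^c}\|^2\quad\text{subject to }\ x\in d+L,\quad x_I\ge0 .$$

Linear programming is the case $I=\{1,\dots,n\}$. The central point $x^\mu$ minimizes $\psi_\mu=\psi-\mu\sum_{i\in I}\log x_i$ over $d+L$. We assume that the central path exists, and define

$$\Delta_\mu(x,x')=\sum_{i\in I}\frac{(x_i-x_i')^2}{x_ix_i'}+\frac1\mu\|(x-x')_{I^c}\|^2 .$$

**Theorem 2.** *Suppose that $\mu_0>0$ and a point $x^0$, positive on $I$, with $\Delta_{\mu_0}(x^0,x^{\mu_0})\le13n$ are known. There is a randomized method that makes*

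$$\tilde O\!\left(n^{0.4995}\log(2+\mu_0/\varepsilon)\right)$$

*queries and, with probability at least $1-n^{-2}$, returns a feasible point of Problem 1 whose value is within $\varepsilon$ of the optimum.*

The hypothesis on $x^0$ is weaker than the usual interior-point initialization, in which this distance is $O(1)$.

## IV. Example

Consider the lasso,

$$\underset{u\in\mathbb R^p}{\text{minimize}}\quad\tfrac12\|Hu-b\|^2+\lambda\|u\|_1,\qquad H\in\mathbb R^{m\times p},\quad b\ne0,\quad\lambda>0.\tag{6}$$

It is an instance of Problem 1 in the variables $(u^+,u^-,H(u^+-u^-)-b)$, with $n=2p+m$. Each query is one least-squares system in $(u^+,u^-)$.

**Corollary 1.** *For every $H$, problem (6) can be solved to additive error $\varepsilon$, with probability at least $1-n^{-2}$, using $\tilde O(n^{0.4995}\log(2+\|b\|^2/\varepsilon))$ such systems.*

### A. Appraisal

The bound is uniform over all design matrices, including singular and highly coherent ones. It nevertheless has clear limitations. The improvement in the exponent is small, and we have not optimized it. The local solver is obtained from a minimax argument, so no running-time bound is claimed. Some of its weights are dense, and the systems are solved exactly. Theorem 2 is therefore a statement about the number of linear systems, and it does not give a faster solver in practice.

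## V. Conclusions

With random probes and operator-valued weights, general linear programs and lasso problems need polynomially fewer than $\sqrt n$ linear systems. In particular, no $\Omega(\sqrt n)$ lower bound holds for randomized methods in this model. It remains open to find the optimal exponent, to decide whether diagonal weights suffice, and to make the choice of weights efficient.

## Appendix A. Proof of Proposition 1

We use $\sigma^{121}$ rounds. Each round takes two fresh $n\times m$ sign matrices $X_1,X_2$, scaled by $m^{-1/2}$, where $m=\sigma^{870}$. Initially, $\mathcal L$ is the family of all compatible subspaces. Let

$$\mathcal B=\{(\Sigma_1,\Sigma_2)\in\mathcal C_1(\mathcal L)\times\mathcal C_2(\mathcal L):\operatorname{fid}_r(\Sigma_1,\Sigma_2)\ge10\delta\}.$$

This set is compact and convex, and it shrinks with $\mathcal L$. We stop if it is empty. Otherwise, let $(\Sigma_1,\Sigma_2)\in\mathcal B$ maximize the sum of the von Neumann entropies of $\Sigma_\iota\oplus(1-\operatorname{tr}\Sigma_\iota)$. Let $B_\iota$ be the spectral projector of $\Sigma_\iota$ onto the eigenvalues at most $\delta^4/f$.

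**The tests.** For each $\iota$, we estimate the quadratic forms

$$\langle B_\iota v,Q_\iota v\rangle,\qquad\|Q_\iota B_\iota v\|^2,\qquad\|P_FQ_\iota B_\iota v\|^2,\tag{7}$$

where $P_F$ is the coordinate projector. Put $\Omega_l=X_lX_l^\top$. In the first two forms we replace $Q_\iota$ with $Q_\iota\Omega_1Q_\iota$. In the third we replace $Q_\iota P_FQ_\iota$ with $Q_\iota\Omega_2P_F\Omega_1Q_\iota$. These matrices are known from the probes.

The standard subspace-embedding bound [21], with a union bound over supports, gives the following. For fixed matrices $A,A'$, with probability at least $1-e^{-s}$,

$$|\langle Av,(\Omega_l-\mathrm{Id})A'v\rangle|\le O\!\left(\sqrt{s\log n/m}\right)\|Av\|\,\|A'v\|\quad\text{for all $s$-sparse }v.$$

Also, $\|P_FX_1\|=O(\sqrt{f/m})$ with probability at least $1-e^{-f}$ [21]. Hence $\|P_F\Omega_1Q_\iota B_\iota v\|=O(\sqrt{f/m})$ for sparse unit vectors $v$. For the third form, apply the embedding bound to $\Omega_2$ conditionally on $X_1$, and then to $\Omega_1$. On sparse unit vectors, all three errors are

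$$O\!\left(\sqrt{fs\log n}/m\right)\le\delta^4/2 .$$

We retain those $L'\in\mathcal L$ whose forms (7) are within $\delta^4/2$ of the estimates on all such vectors. The true $L$ survives every round with the stated probability, and the forms of any two survivors agree within $\delta^4$.

**Progress.** Fix a survivor $L'$. Since $\operatorname{rank}(\mathrm{Id}-B_1\Pi B_2)\le2f/\delta^4+2f\le r$, we have

$$10\delta\le\|\Sigma_1^{1/2}B_1(Q_1'+Q_2')B_2\Sigma_2^{1/2}\|_{\rm tr}\le\|Q_1'B_1\Sigma_1^{1/2}\|_F+\|Q_2'B_2\Sigma_2^{1/2}\|_F.$$

Choose $\iota$ with $\operatorname{tr}(Q'_\iota B_\iota\Sigma_\iota B_\iota)\ge25\delta^2$, and drop this index from the notation. Define

$$A'=\tfrac12(BQ'+Q'B)-\tfrac12BQ'B-\tfrac1{2\delta^2}BQ'P_FQ'B .$$

Then $\|A'\|\le\delta^{-2}$. The projector $B$ commutes with $\Sigma$, and $\operatorname{tr}(Q'P_FQ'B\Sigma B)\le f\|B\Sigma B\|\le\delta^4$. Therefore $\operatorname{tr}A'\Sigma\ge12\delta^2$.

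Now let $v$ belong to the new set $\mathcal V$, with witnesses $L''$ and $q$. Then

$$\langle Bv,Q''v\rangle\le\delta\|Q''Bv\|+\|P_FQ''Bv\|\le\delta^2+\tfrac12\|Q''Bv\|^2+\tfrac1{2\delta^2}\|P_FQ''Bv\|^2 .$$

Replacing $L''$ with $L'$ gives $\langle v,A'v\rangle\le2\delta^2$. Thus every pair in the new set $\mathcal B$ has a component $\Sigma^+$ with $\operatorname{tr}A'\Sigma^+\le2\delta^2$, and so $\|\Sigma^+-\Sigma\|_{\rm tr}\ge10\delta^4$.

By the quantum Pinsker inequality [22], entropy is 1-strongly concave in the trace norm. The maximum entropy over $\mathcal B$ therefore falls by at least $50\delta^8$ in each round. It lies in $[0,2\log(n+1)]$, so $\mathcal B$ is empty after $\sigma^{121}$ rounds. ∎

## Appendix B. Proof of Proposition 2

### 1) Reduction to a prior

The instances $(L,z^*)$ satisfying the hypotheses form a compact space. It suffices to give, for every prior on this space, a Borel strategy within the query budget whose expected loss $\min\{1,\Delta(z,z^*)\}$ is at most $0.1$.

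Indeed, by the Lusin and Tietze theorems, the query maps and the output map can be made continuous while changing the run with probability at most $0.01$. The loss is then a continuous function of the instance. By Hahn–Banach separation, some finite mixture of such strategies has expected loss below $0.2$ on every instance. Otherwise, a separating measure would be a prior against which all of them lose at least $0.2$. Repeating the mixture $O(\log n)$ times and applying (3) proves the proposition.

Fix a prior. Write $\mathbb E_t$ for expectation given the answers up to time $t$, and $(x_t,y_t)=\mathbb E_t(x^*,y^*)$. Say that the run has *succeeded* once some $z$ satisfies $\mathbb E_t\Delta(z,z^*)<0.01$; the strategy then outputs such a point. For the analysis, we let the run continue.

Since $\langle x^*,y^*\rangle=0$,

$$g_t:=\sum_i\operatorname{Cov}_t(x_i^*,y_i^*)=-\langle x_t,y_t\rangle .$$

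An independent posterior sample has expected gap $2g_t$, so $g_t<0.005$ implies success.

### 2) Martingale bounds

Let $I_\theta=G^c$ for $\theta\ge1$, and let $I_\alpha=F^c$. Let $(x',y')$ be the pair associated with $z'$. The *exceptional set* $E_\theta$ contains those $i\in I_\theta$ for which $\omega_i>\theta$, or for which $|x_{t,i}-x_i'|$ or $|y_{t,i}-y_i'|$ has exceeded $\theta$ at some time so far.

By (5), the sum of $\min\{e_i^2,\theta|e_i|\}$ over the $i\in I_\theta$ with $\omega_i\le\theta$ is at most $3\theta J$. Consider the convex function that equals $u^2$ on $[-\theta,\theta]$ and $2\theta|u|-\theta^2$ elsewhere. Applied to $x_{t,i}-x_i'$, it gives a nonnegative submartingale, and $|x_i^*-x_i'|\le|e_i|$. The same holds for $y$. Doob's inequality and telescoping of the Bregman divergences give

$$\mathbb E|E_\theta|\le\frac{13J}{\theta},\qquad\mathbb E\sum_a\|(x_{t_{a+1}}-x_{t_a})_{I_\theta\setminus E_\theta}\|^2\le6\theta J,\tag{8}$$

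and likewise for $y$. Here $t_0\le t_1\le\cdots$ are bounded stopping times. In each summand, $E_\theta$ may be taken at time $t_{a+1}$ or later.

### 3) Passes

Maintain a $W$-invariant subspace $V\supset U_0$ on which $W$ is known. To *insert* $v$ is to query $Wv$ and add $v,Wv$ to $V$. Since $Qx^*=Py^*=0$, the current and all later means satisfy $Qx_t\perp V$ and $Py_t\perp V$. Hence

$$\|Qx_t\|\le\operatorname{dist}(x_t,V),\qquad\|Py_t\|\le\operatorname{dist}(y_t,V),\qquad g_t\le\operatorname{dist}(x_t,V)\operatorname{dist}(y_t,V).\tag{9}$$

Fix $\theta\ge1$. A *pass* inserts the current means and all $\mathbf e_i$, $i\in E_\theta$, not yet inserted. It is *clean* if $E_\theta$ does not grow during it. Making $T$ clean passes costs $O(T+|E_\theta|)$ queries. At the end of a clean pass, $\operatorname{dist}(x_t,V)$ is at most the norm of that pass's increment on $I_\theta\setminus E_\theta$. By (8),

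$$\mathbb E\sum_{\text{clean }t}\left(\operatorname{dist}(x_t,V)^2+\operatorname{dist}(y_t,V)^2\right)\le12\theta J.\tag{10}$$

With probability at least $0.99$, we therefore reach a time with $g_t=O(\theta J/T)$ within $O(T+J/\theta)$ queries. Taking $\theta=1$ and $T$ a large multiple of $J$ proves part 1.

For part 2, put

$$\kappa=\sigma^2,\qquad j=\sigma^{10},\qquad\beta=\kappa j\log^2n,\qquad p=\frac J{\kappa j},\qquad\nu=\frac J\beta=\frac p{\log^2n}.$$

First take $\theta=\kappa$ and $T=J/\kappa$, and stop when $g_t=O(\kappa^2)$. Treat the posterior at this time as a new prior, and restart $V$ and the exceptional sets. We may thus assume that $g_0=O(\kappa^2)$.

### 4) The weighted run

Consider weights $D\succ0$ that equal the identity on $U_0$ and satisfy $\|D^{\pm1}\|\le n^3$. We describe a run for each such $D$, and choose $D$ in Step 7.

Use the coordinate $w=D^{1/2}x+D^{-1/2}y$. By Minty's theorem [20], the pairs $(x,y)$ associated with $S$ are parametrized by $w\in\mathbb R^n$, and $S_Dw=D^{1/2}x-D^{-1/2}y$ defines a nonexpansive operator. Let $W_D$ be the reflection across $D^{1/2}L$. One query applies $W_D$, and $W_D=W$ on $U_0$. The solution $w^*$ is a fixed point of $W_DS_D$, and

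$$\|W_DS_Dw-w^*\|^2=\|w-w^*\|^2-4\Delta(w,w^*).\tag{11}$$

Maintain a second subspace $U\supset U_0$, invariant under $W_D$, on which $W_D$ is known. A *Galerkin step* takes the least-norm $w\in U$ such that $\zeta=W_DS_Dw-w$ is orthogonal to $U$. It queries $\zeta$ and adds $\zeta$ and $W_D\zeta=S_Dw-W_Dw$ to $U$.

Such a point exists. By (11) and the growth of $\Delta$, the projection of $W_DS_D$ onto $U$ maps a large sphere of $U$, centered at the projection of $w^*$, into the corresponding ball. Brouwer's theorem gives a fixed point, and finding it needs no query. Since $\zeta\perp w$, identity (11) gives

$$2\langle\zeta,w^*\rangle=\|\zeta\|^2+4\Delta(w,w^*).\tag{12}$$

The run consists of blocks $a=0,\dots,p$. Block $a$ does the following:

- It makes $j$ clean passes with $\theta=\kappa$, and lets $(\bar x_a,\bar y_a)$ be the average of the means at their ends.
- It adds $\bar w_a=D^{1/2}\bar x_a+D^{-1/2}\bar y_a$ and $W_D\bar w_a$ to $U$.
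- It makes $j$ Galerkin steps.

The cost is $O(J/\kappa+|E_\kappa|)$ queries. Let $\Phi$ and $\Psi$ be the $n\times p$ matrices with columns $\bar x_a-\bar x_{a-1}$ and $\bar y_a-\bar y_{a-1}$.

### 5) The structure of an unsuccessful run

The $l$-th clean times of successive blocks are stopping times. Apply (8) to them and average over $l$. With the final exceptional sets, this gives

$$\mathbb E\|\Phi_{I_\theta\setminus E_\theta}\|_F^2\le6\theta J\qquad(\theta=\alpha,\beta).$$

Within a block, the vectors $Qx_t$ at clean times are mutually orthogonal, because each $x_t$ is inserted before the next clean time. By (9) and (10),

$$\mathbb E\|Q\Phi\|_F^2=O(\kappa J/j^2).$$

The same bounds hold for $\Psi$ and $P\Psi$. With probability at least $0.99$, all these quantities and the sizes $|E_\alpha|,|E_\kappa|,|E_\beta|$ are within a constant factor of their bounds. Let $\mathcal E$ be the event that this holds and the run never succeeds. The strategy aborts if $|E_\kappa|$ exceeds its allowed size.

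On $\mathcal E$, conditioning (12) at any later time $t$ gives

$$2\langle\zeta,\mathbb E_tw^*\rangle\ge\|\zeta\|^2+0.04\ge0.4\|\zeta\|,\qquad\zeta\ne0 .$$

The $j$ residuals of a block are orthogonal to each other and to the preceding $U$. Hence $\bar w_a$ is at distance at least $0.2\sqrt j$ from $U_0+\operatorname{span}(\bar w_0,\dots,\bar w_{a-1})$. The matrix $Z=\Pi(D^{1/2}\Phi+D^{-1/2}\Psi)$ therefore satisfies

$$\sqrt{\det Z^\top Z}\ge(0.2\sqrt j)^p .$$

Since $\|Z\|\le n^{O(1)}$, at least $\Omega(p/\log n)$ of its singular values exceed $0.1\sqrt j$.

We have $|E_\beta|=O(\nu)$, $\delta^2=j^{-3}$ and $\alpha\le\delta^2\beta$. The Frobenius bounds thus show that, on a subspace of $\mathbb R^p$ of codimension $O(\nu)$, every unit vector $c$ gives a vector $\xi=\Phi c/\beta$ with

$$\xi_{E_\beta}=0,\qquad\|\xi_{G^c}\|\le1,\qquad\|Q\xi\|\le\delta/2,\qquad\|\xi_{F^c\setminus E_\alpha}\|\le\delta/2.\tag{13}$$

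The same holds for $\eta=\Psi c/\beta$, with $P$ in place of $Q$. As $\nu=p/\log^2n$, we can measurably choose $Y\in\mathbb R^{p\times\nu}$ with orthonormal columns such that every unit $c\in\operatorname{ran}Y$ satisfies these bounds and $\|Zc\|\ge0.1\sqrt j$.

Let $c$ be a uniformly random column of $Y$, and put $\xi=\eta=0$ off $\mathcal E$. Define

$$\Sigma_x(D)=\mathbb E\,\Pi\xi\xi^\top\Pi,\qquad\Sigma_y(D)=\mathbb E\,\Pi\eta\eta^\top\Pi .$$

Then

$$\operatorname{tr}D\Sigma_x(D)+\operatorname{tr}D^{-1}\Sigma_y(D)\ge\mathbb P(\mathcal E)\,\frac j{200\beta^2}.\tag{14}$$

### 6) A bound that holds for all weights

We claim that $\operatorname{fid}(\Sigma_x,\Sigma_y)\le12\delta$ on the closed convex hull $\mathcal K$ of the pairs $(\Sigma_x(D),\Sigma_y(D))$. By continuity, it suffices to treat finite mixtures.

Draw $\xi$ and $\eta'$ from independent runs of the mixture. The integral operator $K$ with kernel $\langle\Pi\xi,\Pi\eta'\rangle$ has trace norm $\operatorname{fid}(\Sigma_x,\Sigma_y)$ and squared Hilbert–Schmidt norm $\operatorname{tr}\Sigma_x\Sigma_y$.

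*Approximate rank.* We have $|E_\alpha|=O(J/\alpha)\le s$. By (13), $v=\xi_{E_\alpha}$ belongs to $\mathcal V_1(\mathcal L)$, with witness $q=\xi_{F\setminus G}$. Likewise, $v'=\eta'_{E'_\alpha}\in\mathcal V_2(\mathcal L)$. Since $\Pi$ annihilates the coordinates in $G$, the kernel of $K$ differs from $\langle v,v'\rangle$ by a kernel of rank at most $3f$ and a kernel of trace norm at most $\delta$. By (4), $K$ is within trace norm $11\delta$ of an operator of rank $r+3f$. Therefore

$$\operatorname{fid}(\Sigma_x,\Sigma_y)\le11\delta+\sqrt{(r+3f)\operatorname{tr}\Sigma_x\Sigma_y}.\tag{15}$$

*Hilbert–Schmidt norm.* The columns of $(\mathrm{Id}-\Pi)\Phi$ lie in $L\cap U_0$, and those of $(\mathrm{Id}-\Pi)\Psi'$ lie in $L^\perp\cap U_0$. These two subspaces are the same for all compatible instances, so $\Phi^\top\Pi\Psi'=\Phi^\top\Psi'$. On $\mathcal E\cap\mathcal E'$, the matrix $Y^\top\Phi^\top\Pi\Psi'Y'$ thus has operator norm at most $\beta^2$ and trace norm at most $\sum_i\|\Phi_i\|\,\|\Psi_i'\|$, where $\Phi_i$ is the $i$-th row. Its squared Frobenius norm is at most the product of these bounds. Hence

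$$\operatorname{tr}\Sigma_x\Sigma_y\le\frac1{J^2}\sum_i\mathbb E\|\Phi_i\|\;\mathbb E\|\Psi_i'\|.\tag{16}$$

Let $m_i$ and $m_i'$ be the mean absolute deviations of $x_i^*$ and $y_i^*$ from their medians. Burkholder's inequality [23] states that the square function of a martingale with terminal value $X$ exceeds $u$ with probability at most $3\mathbb E|X|/u$. Apply it at the $l$-th clean times, integrate over $n^{-2}\le u\le n^2$, and average over $l$. This gives

$$\mathbb E\|\Phi_i\|\le n^{-2}+12m_i\log n,$$

and similarly for $\Psi_i'$.

The variables $x_i^*$ and $y_i^*$ are nondecreasing functions of $z_i^*$. If $a(u)$ and $b(u')$ are their distribution functions, Hoeffding's covariance identity gives

$$\operatorname{Cov}(x_i^*,y_i^*)=\iint(\min\{a,b\}-ab)\ge\int\min\{a,1-a\}\int\min\{b,1-b\}=m_im_i' .$$

Since $m_i,m_i'\le n$, the right side of (16) is $O((g_0+1)\log^2n/J^2)$. The last term of (15) is then

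$$O\!\left(\sqrt r\,\kappa\log n/J\right)=O(\sigma^{-40}\log n)\le\delta .$$

This proves the claim.

### 7) Choice of the weight

Work on $U_0^\perp$ and consider

$$\operatorname{tr}D(\Sigma_x+n^{-3}\mathrm{Id})+\operatorname{tr}D^{-1}(\Sigma_y+n^{-3}\mathrm{Id}).$$

This function is convex in $D\succ0$ and affine on the compact convex set $\mathcal K$. By (1) and Step 6, its infimum over $D$ is at most $24\delta+6/n\le25\delta$ at each point of $\mathcal K$. By the minimax theorem [24], one $D$ makes it smaller than $30\delta$ throughout $\mathcal K$.

This $D$ satisfies $\|D^{\pm1}\|\le n^3$. Extended by the identity on $U_0$, it is one of the weights of Step 4, so its own pair belongs to $\mathcal K$. By (14),

$$\mathbb P(\mathcal E)\le6000\,\delta\beta^2/j=O(\sigma^{-1}\log^4n)\le0.01 .$$

The strict minimax inequality persists on an open set of weights. We may therefore select, measurably in the earlier answers, the first weight in a fixed countable dense set whose run fails or aborts with probability at most $0.02$. The total expected loss is below $0.1$, and the cost is $O(J/\kappa)$. ∎

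## Appendix C. Proof of Theorem 1

### 1) The ideal sequence

First suppose that Algorithm 1 rounds the exact points $z^{k+}$. These exist and are unique, because $\mathrm{Id}-WS$ is continuous and monotone, while $\nabla\phi_k$ is strictly monotone and coercive. The resulting sets $G_k,F_k$ depend on the instance and the grid shifts, and are *independent of the probes*.

Define

$$\mathsf d(z,z')=\sum_i\frac{(z_i-z_i')^2}{1/\tau+\max\{|z_i|,|z_i'|\}} .$$

Its summands have the following property:

$$\text{if }|z_i'|\ge\max\{2|z_i|,1/\tau\},\text{ the $i$-th summand is at least }|z_i'|/8.\tag{17}$$

Let $B_k$ be the Bregman divergence of $\phi_k$. Since $\varphi''(t)=1/(1/\tau+|t|)$, we have $B_k\ge\mathsf d/4$. Moreover, $B_0(z^*,0)\le\Theta$. By (2), $\langle z-WSz,z-z^*\rangle\ge2\Delta(z,z^*)$. The three-point identity gives

$$B_k(z^*,z^{k+})+\tfrac14\mathsf d(z^k,z^{k+})+2\tau\Delta(z^{k+},z^*)\le B_k(z^*,z^k).\tag{18}$$

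By induction and (17), all coordinates of the iterates are $O(\Theta)$. Each rounding therefore changes $B_k(z^*,\cdot)$ and $\Delta(\cdot,z^*)$ by $O(n^{-2})$.

Enlarging $G_k$ cannot increase the divergence. If a new index has $|z_i^*|\le\sigma/2$, halving its weight lowers the divergence by at least $\sigma/32$, by (17). At most $16\sqrt n/\sigma$ indices have $|z_i^*|>\sigma/2$. Summing (18), and using (17) once more for $F_k$, we obtain

$$|G_N|=O(\Theta/\sigma),\qquad|F_k|=O\!\left(\frac\Theta{\alpha\sigma}\right)\le f,\qquad\sum_k\mathsf d(z^k,z^{k+})=O(\Theta).\tag{19}$$

The same sum shows that the average of $\Delta(z^k,z^*)$ over $k=1,\dots,N$ is at most $1/2$. By (3), the output has gap at most 1.

Proposition 1 applies to every ideal pair $(G_k,F_k)$, with the same probes. A union bound makes its conclusion hold for all $k$.

### 2) Computing one step

Fix $k$ and write $z^+=z^{k+}$, $\chi=\chi_k$. Each component of $\chi$ has derivative in $[1,2]$. Thus $\tilde S=S\circ\chi^{-1}$ is separable and nonexpansive, and $\chi(z^+)$ is a fixed point of $W\tilde S$. Its gap satisfies

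$$4\tilde\Delta(\chi(z),\chi(z'))\ge\|\chi(z)-\chi(z')\|^2-\|z-z'\|^2\ge\mathsf d(z,z')/\tau.\tag{20}$$

In particular, the growth assumption of Proposition 2 holds.

Suppose that $\bar\lambda\ge\sigma$ is such that $\mathsf d(z^k,z^+)\le32\tau\bar\lambda^2=O(\Theta)$. Suppose also that we know $z'$ with $\mathsf d(z',z^+)\le32\tau\lambda^2$, where $\lambda\le\bar\lambda$. Initially, $z'=z^k$ and $\lambda=\bar\lambda$. Rescale the fixed-point problem by $1/\lambda$, so that $e=(\chi(z^+)-\chi(z'))/\lambda$. Then $\|e\|_\infty=O(\sqrt{\tau\Theta})\le n$, and

$$\sum_i\frac{e_i^2}{1/\tau+|z_i'|+\lambda|e_i|}\le128\tau.\tag{21}$$

For $i\notin G_k$, we have $|z_i^k|\le\bar\lambda h_i$. For these indices, put $\omega_i=|z_i'|/\bar\lambda$ if $|z_i'|>4\bar\lambda h_i$. Put $\omega_i=0$ in all other cases.

If $\omega_i>0$, apply (17) to $(z_i^+,z_i')$ when $|z_i^+|\le|z_i'|/2$, and to $(z_i^k,z_i^+)$ otherwise. This gives

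$$\|\omega\|_1\le16\left(\mathsf d(z',z^+)+\mathsf d(z^k,z^+)\right)/\bar\lambda\le1024\bar\lambda\tau .$$

For $i\notin G_k$, the denominator in (21) is at most $5\bar\lambda(h_i+\omega_i+|e_i|)$. Hence (5) holds with $J=1024\bar\lambda\tau\le n$. Proposition 2 and (20) give a new point with $\mathsf d(z',z^+)\le16\tau\lambda^2$, which halves the bound. After $O(\log n)$ repetitions, $\|z'-z^+\|\le n^{-14}$.

We try $\bar\lambda=\sigma,2\sigma,4\sigma,\dots$, enforcing the query budget in each attempt. The first attempt uses part 2 of Proposition 2, and the later ones use part 1. We accept $z'$ when

$$\|z'\|_\infty\le n\qquad\text{and}\qquad\|\chi(z')-WSz'\|\le n^{-12}.$$

This test costs one query, and a successful attempt passes it. It is also sound, because

$$\langle\chi(z')-WSz',z'-z^+\rangle\ge\frac{\|z'-z^+\|^2}{2\tau(n+1)}$$

shows that every accepted point is within $n^{-10}$ of $z^+$.

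### 3) Cost and failure probability

The first attempt costs $\tilde O(\tau/\sigma)$ queries. If further attempts are needed, the last one has $\tau\bar\lambda^2=O(\mathsf d(z^k,z^+))$. Together they cost

$$\tilde O(\bar\lambda\tau)=\tilde O\!\left(\mathsf d(z^k,z^+)/\sigma\right).$$

By (19), all steps, the columns for $G_N$, and the probes cost $\tilde O(\sqrt n/\sigma)$ in total.

An accepted point rounds differently from $z^+$ with probability $O(n^{-5})$. Thus the computed sequence equals the ideal one, and all calls made under valid hypotheses succeed, with probability at least $1-n^{-3}$. On the remaining event, we stop when the budget is exhausted. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

### 1) Halving the distance to a central point

Suppose that $\Delta_\mu(x,x^\mu)\le M\le13n$. Translate by $d$, and divide the coordinates in $I$ by $x_i$ and the others by $\sqrt\mu$. Let $S$ be the reflected proximal operator of $\psi_\mu/\mu$ in the new variables. Its gap is $\Delta_\mu$, and queries to the rescaled subspace are queries to $L$.

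Let $z^0,z^*$ correspond to $x,x^\mu$, and let $\Delta_i$ be the summands of their gap. For $i\in I$, we have $z_i^*-z_i^0=\rho_i-1/\rho_i$, where $\rho_i=x_i^\mu/x_i$. For $i\notin I$, we have $|z_i^*-z_i^0|=2\sqrt{\Delta_i}$. In both cases, $|z_i^*-z_i^0|\le\Delta_i+2\sqrt{\Delta_i}$. Therefore

$$\|z^*-z^0\|_1\le M+2\sqrt{nM}\le8\sqrt n\,\sqrt{M/2}.$$

After a scalar rescaling, Theorem 1 returns a point with $\Delta_\mu\le M/2$. So $O(\log n)$ calls reach $\Delta_\mu\le1/100$.

### 2) Halving the barrier parameter

Put $\rho_i=x_i^{\mu/2}/x_i^\mu$. The difference of the two central points lies in $L$, and the corresponding barrier gradients lie in $L^\perp$. Their orthogonality gives

$$\sum_{i\in I}\left(\rho_i+\frac1{2\rho_i}\right)+\frac1\mu\|(x^{\mu/2}-x^\mu)_{I^c}\|^2=\frac32|I|.$$

If $\Delta_\mu(x,x^\mu)\le1$, then $x_i/x_i^\mu\in[1/3,3]$ on $I$. Hence $\Delta_{\mu/2}(x,x^{\mu/2})\le9n+4\le13n$, and Step 1 applies again.

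### 3) Output

Continue until $\mu\le\varepsilon/(3n)$ and $\Delta_\mu(x,x^\mu)\le1/100$. In the scaling of Step 1, the distance from $x$ to $x^\mu$ is at most $0.11$. One query projects $x$ onto $d+L$ in that scaling. The projection $\tilde x$ is within $0.11$ of both points, so $0<\tilde x_i\le2x_i^\mu$ on $I$. Since $\nabla\psi_\mu(x^\mu)\perp L$,

$$\psi(\tilde x)-\psi(x^\mu)=\sum_{i\in I}\frac{\mu(\tilde x_i-x_i^\mu)}{x_i^\mu}+\tfrac12\|(\tilde x-x^\mu)_{I^c}\|^2\le(n+1)\mu .$$

The value $\psi(x^\mu)$ is within $n\mu$ of the optimum, so the total error is at most $\varepsilon$.

If the schedule needs at most $n$ calls to Theorem 1, a union bound gives the stated probability. Otherwise, we determine $L$ with $n$ queries, which is within the budget. This proves Theorem 2.

### 4) The lasso

Take $\mu_0=\|b\|^2$, and start from the feasible point $u_i^\pm=\mu_0/\lambda$ with residual $-b$. Let $\varrho$ be the residual at the central point, and let $\rho_i$ be the ratios of its positive variables to $\mu_0/\lambda$. Comparing barrier values gives

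$$\tfrac12\|\varrho\|^2+\mu_0\sum_{i\in I}(\rho_i-1-\log\rho_i)\le\tfrac12\|b\|^2 .$$

Thus $\|\varrho\|\le\|b\|$ and $\rho_i\in[0.3,2.4]$. The initial distance is at most $2|I|+4\le13n$, so Theorem 2 applies. The lasso objective at $u^+-u^-$ is at most the objective of the split problem, and the two optimal values agree. ∎

## References

[1] M. Simões, J. Bioucas-Dias and L. B. Almeida, "An extension of averaged-operator-based algorithms," arXiv:1806.04561, 2018.

[2] M. Hintermüller, K. Ito and K. Kunisch, "The primal–dual active set strategy as a semismooth Newton method," *SIAM J. Optim.*, vol. 13, 2003.

[3] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Math. Program.*, vol. 40, 1988.

[4] R. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Math. Program.*, vol. 44, 1989.

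[5] Y. T. Lee and A. Sidford, "Path finding methods for linear programming," in *Proc. FOCS*, 2014.

[6] A. Mądry, "Navigating central path with electrical flows: From flows to matchings, and back," in *Proc. FOCS*, 2013.

[7] D. Adil, R. Kyng, R. Peng and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," in *Proc. SODA*, 2019.

[8] A. Vladu, "Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices," in *Proc. STOC*, 2025.

[9] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, "Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time," arXiv:2610.26073, 2026.

[10] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, "Solving tall dense linear programs in nearly linear time," in *Proc. STOC*, 2020.

[11] "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403, 2026.

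[12] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[13] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[14] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *J. Mach. Learn. Res.*, vol. 17, 2016.

[15] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[16] S. Bubeck, O. Dekel, T. Koren and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *Proc. COLT*, 2015.

[17] M. Saks and S. Zhou, "BP$_{\rm H}$SPACE$(S)\subseteq$ DSPACE$(S^{3/2})$," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[18] J. Eckstein, "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming," *Math. Oper. Res.*, vol. 18, 1993.

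[19] R. Bhatia, T. Jain and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, vol. 37, 2019.

[20] H. Bauschke and P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] J. Watrous, *The Theory of Quantum Information*. Cambridge Univ. Press, 2018.

[23] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.

[24] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
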